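# The Fair Floor Is Attainable without Payments for Independent Unit-Demand Players

Claude

*Autonomous unpublished manuscript*

## Abstract

In each of $T$ rounds, $k$ different goods are assigned to $n>k$ players, at most one good per player and without payments. Each player has a private vector of values in $[0,1]^k$, independent across players and i.i.d. across rounds. Her *fair floor* is her share of the optimal welfare in a society of $n$ independent copies of herself. No larger utility can be promised to every player with her distribution. The floors were known to be jointly attainable for one good, and for goods with fixed relative values.

We prove that they are jointly attainable for all distributions. More strongly, symmetric interim allocation rules taken from $n$ different societies of copies can always be implemented together. Under a downward-closed constraint on the goods handed out together, this holds exactly when the constraint is a matroid.

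We then give a polynomial-time mechanism that is told no distribution. When $n$ divides $T$, it gives each player each good exactly $T/n$ times. An honest player obtains $T$ times her floor, up to $\mathrm{poly}(n)\,\tilde O(T^{2/3})$, even if all the others collude. Against stationary opponents, no adaptive strategy improves on honesty by more than this order. If players declare their own distributions, the error is $\mathrm{poly}(n)\,\tilde O(\sqrt T)$.

## Introduction

A rule for sharing resources without money should tell each participant what she will get if she behaves well, and the answer should not depend on the others. Christoforou, Fernández Anta and Santos [1] obtain such a promise with their mechanism FEDoR. Each player's value is converted into a quantile by the probability integral transformation (PIT). An idealized goodness-of-fit test keeps the quantiles uniform, and the goods are handed out by rank. Every player therefore faces opponents who look like copies of herself. Fairness and truthfulness follow, and an honest player's utility does not depend on how the others misreport.

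This argument needs a preference to be a single number: all players rank the goods in the same way and value them in the same proportions. The authors of [1] leave open the case of a separate value for each good. They also point out that a known number of rounds may destroy truthfulness.

A multivariate PIT does not settle the first question. We show that, already for two goods, no transformation to a fixed reference distribution followed by a fixed rule can do the job. Our main result is that the promise survives anyway. Whatever their independent value distributions, all players can simultaneously be given the chances they would have against their own copies.

**A motivating example.** Three laboratories share two instruments, and each can operate one instrument per day. Let $u,u'$ be independent and uniform on $[0,1]$. The first laboratory has values $(0,u)$ and the second has values $(u',u'/2)$. The third needs one instrument, determined by a fair coin, and values it at $1$.

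Rotation gives them $1/6$, $1/4$ and $1/3$ per day. Optimal allocation among three copies of each would give $1/4$, $1/3$ and $7/12$. These optima come from unrelated rules. The first gives instrument 2 to the highest quantile, the second gives it to the middle quantile, and the third has no ranking at all. Nevertheless the three utilities can be delivered together, with each laboratory holding each instrument one third of the time.

**Previous and Related Work.** With known distributions, linking many decisions can replace money [2, 3, 4]. For one good and an unknown distribution shared by all players, Yin, Agrawal and Zeevi [5] obtain approximate incentive compatibility with a statistical test. Lin et al. [6] combine approximate equilibrium for one good with a constant-factor guarantee against collusion.

The closest work is by Csóka [7, 8], from whom we take the term *fair floor*. He shows that utility targets can be secured against collusion, in a general model, provided they are feasible for every profile of distributions. He establishes feasibility of the fair floor for one good, using quantiles. Those single-good results allow unequal shares and have smaller error terms than ours. We prove feasibility for the assignment problem, where the quantile argument is unavailable. We also control each player's entire interim allocation, which gives truthfulness in addition to a lower bound on utility.

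For deterministic preferences the floor is the identical-preferences lower bound [9, 10]. In our setting that case is met by a uniform lottery, so the difficulty comes from the randomness of the values. For one good, the feasible interim rules are described by Border's theorem [11]. For matchings there are complexity obstacles to such a description [12], and Valenzuela-Stookey [13] gives one that loses a factor of two. To our knowledge, Theorems 1 and 2 below are new.

Several of our tools are borrowed. The link between matroid optimization and tree metrics is classical [14], and related concavity properties of matroid rank functions are used in [15]. The separation argument for interim rules is standard [16]. Our ledger follows Blackwell approachability and max-weight scheduling [17, 18], and hiding a report among samples follows [19]. Our first test uses the externality accounts of Safronov [20] and Csóka et al. [21], estimated by sampling as in Lin et al. [22].

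**Contributions.** For independent unit-demand players we prove the following.

- The expected optimal welfare is at least the sum of the fair floors (Theorem 1). Symmetric interim rules for different distributions can be combined exactly (Theorem 2).
- For the memoryless strategies studied in [1], a mechanism with no prior and no test is exactly truthful and exactly fair in expectation. Each honest player falls short of her floor by $O(k\log T)$ in total (Theorem 3). We do not claim polynomial running time for this mechanism.
- For a known horizon divisible by $n$, a polynomial-time mechanism is exactly fair under all strategies. It secures the floor against collusion up to a sublinear error. Against stationary opponents it is truthful up to a sublinear error (Theorems 4–6).
- When the distributions coincide, every equilibrium of that mechanism is asymptotically first-best. In general, an honest player asymptotically gets at least $1-1/e$ of the most that any fair mechanism could give her (Theorem 7).
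- Joint feasibility of the floors fails for every downward-closed constraint that is not a matroid. It can also fail when players receive two goods each (Theorem 9).

The Analysis section contains the model, the mechanisms and their proofs. The negative results and a discussion follow it.

## Analysis

### Model

**Definition 1 (Setting).** There are $n$ risk-neutral players and $k$ goods per round, with $1\le k<n$. An *outcome* is a tuple $d=(d_1,\dots,d_n)$ with $d_i\in\{0,e_1,\dots,e_k\}\subset\mathbb R^k$ and $\sum_i d_i=\mathbf 1$. In round $t\le T$, player $i$ observes a type $\theta_{i,t}\in[0,1]^k$ with law $F_i$. All types are independent, but the coordinates of one type may be arbitrarily dependent. The players report simultaneously and an outcome is chosen. The total utility of $i$ is $U_i=\sum_t\langle\theta_{i,t},d_{i,t}\rangle$.

In [1], every type is a scalar multiple of one public vector.

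For $z_1,\dots,z_n\in\mathbb R^k$, possibly with negative entries, let
$$W(z_1,\dots,z_n)=\max_d\sum_i\langle z_i,d_i\rangle .$$
Let $\mathrm{opt}(z)$ be a maximizer chosen symmetrically: relabel the players uniformly at random, take the lexicographically first maximizer, and restore the labels. For laws with finite mean, $W(F_1,\dots,F_n)$ denotes the expectation of $W$ under independent $z_i\sim F_i$.

**Definition 2.** The *fair floor* of $F$ is $\varphi(F)=W(F,\dots,F)/n$. The *mirror allocation* of a vector $v$ against a law $G$ is
$$y_G(v)=\mathbb E\,[\mathrm{opt}_1(v,z_2,\dots,z_n)],\qquad z_2,\dots,z_n\text{ independent with law }G .$$

If all players have law $F$, their expected utilities sum to at most $nT\varphi(F)$. So a guarantee that depends only on a player's own law cannot exceed $T\varphi(F)$ at any $F$.

**Strategies.** A general strategy may use the whole *past*, meaning all types, reports and random choices of earlier rounds. A coalition may also pool its current types and its random choices. Nobody sees future types, or the current type or report of a player outside her coalition. We single out three nested classes.

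- A player is *honest* if she acts alone and always reports her type.
- She is *memoryless* if she acts alone and applies a fixed randomized map to her current type, independently in each round. These are the strategies of [1].
- She is *stationary* if her report has a fixed law $H_i$, conditionally on the past and on the current types and reports of all the others.

**Constraints.** Lemma 1 and Theorems 1, 2 and 9(a) concern a more general one-round problem. There is any finite number of goods, and a family $\mathcal I$ of sets of at most $n$ goods that is closed under subsets. An outcome gives the goods of an inclusion-maximal member of $\mathcal I$ to distinct players. The functions $W$ and $\varphi$ are defined as before. Definition 1 is the case in which every set belongs to $\mathcal I$, and this family is a matroid. All our mechanisms are for Definition 1.

### The Mirror Mechanisms

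Both mechanisms aim to give each player the allocation she would obtain against her own reports. Write $\hat H_{i,t}$ and $\hat F_{i,t}$ for the empirical laws of her reports and of her types in rounds $1,\dots,t-1$. For $t=1$, both are the point mass $\delta_0$.

**Mirror.** After the reports of round $t$, put $G_i=\hat H_{i,t+1}$, which includes the current report. Choose a randomized rule $g$ on the product of the supports such that
$$\mathbb E_{v_{-i}\sim \prod_{j\ne i}G_j}\,[g_i(v_i,v_{-i})]=y_{G_i}(v_i)\qquad\text{for all } i \text{ and all } v_i\in\operatorname{supp}G_i. \tag{1}$$
Apply $g$ to the current reports. Theorem 2 will show that this finite linear system has a solution. We take the lexicographically first solution, so $g$ depends only on $G_1,\dots,G_n$.

The second mechanism solves (1) approximately and adds two tests. It uses the following two routines, which have an integer parameter $m$.

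**Ledger.** The input consists of lists $L_1,\dots,L_n$ of $m$ vectors each, and positions $s_1,\dots,s_n\in[m]$. For every player $i$ and position $s$, keep a vector $\lambda_i(s)\in\mathbb Z^k$, initially zero. It records the goods owed to that entry. One step is as follows.

1. Draw independent uniform positions $r_1,\dots,r_n$, and let $X=\mathrm{opt}(\lambda_1(r_1),\dots,\lambda_n(r_n))$.
2. For each $i$, let $Y_i=\mathrm{opt}_1(L_i(r_i),z_2,\dots,z_n)$, where the $z_j$ are independent uniform entries of $L_i$.
3. Add $Y_i-X_i$ to $\lambda_i(r_i)$, for each $i$.

Let $M=2nkm^4$. Run a number of steps chosen uniformly from $\{0,\dots,M-1\}$, and output $\mathrm{opt}(\lambda_1(s_1),\dots,\lambda_n(s_n))$.

**Alloc$(v;G)$.** The input consists of vectors $v_i$ and laws $G_i$. For each $i$, put $v_i$ at a uniform position $s_i$ of a list $L_i$, and fill the other $m-1$ positions with independent samples from $G_i$. Return the output of Ledger.

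**Guarded Mirror.** Assume that $n$ divides $T$. Reports are rounded down to the grid $\Theta=\{0,1/T,\dots,1\}^k$. Each player has a *reference law* $G_{i,t}$, which is obtained in one of two modes.

- In the *learning mode*, $G_{i,t}=\hat H_{i,t}$. We set $m=\lceil T^{1/3}\rceil$ and $\Lambda=8nkm\ln(2T)$. Nobody needs to know any distribution.
- In the *declared mode*, each player announces a law on $\Theta$ before round 1, and $G_{i,t}$ is that law. We set $m=\lceil\sqrt T\rceil$ and $\Lambda=8nk\ln(2T)$. In this mode, being honest or stationary includes announcing the law of one's rounded reports.

In both modes put
$$b=\lceil\sqrt{\Lambda T}\,\rceil,\qquad R=10\,n^3k\,b .$$
Thus $R=O(n^{7/2}k^{3/2}T^{2/3}\sqrt{\log T})$ in the learning mode, and $R=O(n^{7/2}k^{3/2}\sqrt{T\log T})$ in the declared mode.

All players start *active*. For an active player, $v_{i,t}$ is her rounded report. For a *suspended* player we set $v_{i,t}=0$ and $G_{i,t}=\delta_0$. She still receives goods, but her reports are ignored.

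For a profile $z$ and an outcome $d$, let
$$f(z,d)=\big(d_i,\langle z_i,d_i\rangle\big)_{i\le n}\in[0,1]^{n(k+1)} .$$
In round $t$ the mechanism draws independent $v'_j\sim G_{j,t}$ and forms the profiles
$$z^j=(v_{1,t},\dots,v_{j,t},v'_{j+1},\dots,v'_n),\qquad j=0,\dots,n .$$
It computes $d^j=\mathrm{Alloc}(z^j;G_{1,t},\dots,G_{n,t})$ and $Z^j_t=f(z^j,d^j)$, and it implements $d^n$. It then considers two statistics:
$$C_j(t)=\sum_{s\le t}\big(Z_s^j-Z_s^{j-1}\big),\qquad 
\Delta_j(t)=\sum_{s\le t}\big\|y_{G_{j,s}}(v_{j,s})-y_{\hat H_{j,t+1}}(v_{j,s})\big\|_1 .$$
The first measures the effect of $j$'s reports on everybody. The second compares the reference laws used for $j$ with her actual record.

For active $j$, the value $\Delta_j(t)$ is estimated by sampling. By Hoeffding's inequality, polynomially many samples make all these estimates accurate to within $1$, except with total probability $T^{-2}/4$. An active player $j$ is suspended from round $t+1$ onwards if $\|C_j(t)\|_\infty>4b$, or if the estimate of $\Delta_j(t)$ exceeds $5nkb$.

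Finally, each player has a quota of $T/n$ for each good and a quota of $(n-k)T/n$ for empty-handed rounds. Let $\tau$ be the first round in which some quota is reached. After round $\tau$, the mechanism follows a fixed *closing schedule* that exhausts all remaining quotas. Theorem 4 shows that one exists.

The mechanism solves polynomially many assignment problems with inputs of polynomial size. It therefore runs in time polynomial in $n$, $k$ and $T$. In the declared mode this counts a sample from an announced law as one operation. Algorithm 1 summarizes the mechanism.

### Formal Analysis

We begin with one round. The first lemma says that optimal welfare, as a function of two players, is a kernel of negative type. We use Edmonds' theorem [23]: for two matroids on one ground set, the intersection of their base polytopes is the convex hull of the indicator vectors of their common bases.

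**Lemma 1.** *Let $\mathcal I$ be a matroid. Fix $z_3,\dots,z_n$ and put $w(x,x')=W(x,x',z_3,\dots,z_n)$. For finitely many vectors $x_a$ and real numbers $c_a$ with $\sum_a c_a=0$,*
$$\sum_{a,a'}c_ac_{a'}\,w(x_a,x_{a'})\le 0 .$$

*Proof.* Add dummy goods, worth zero to everybody and contained in every basis, until the rank is $n$. An outcome is then a bijection from the players to a basis.

We first show that, for any four vectors and with $w_{aa'}=w(x_a,x_{a'})$,
$$w_{12}+w_{34}\le\max\{w_{13}+w_{24},\;w_{14}+w_{23}\}. \tag{2}$$
Consider four special persons with vectors $x_1,\dots,x_4$, and $n-2$ ordinary persons with vectors $z_3,\dots,z_n$. Define two matroids on the pairs (person, good).

- A basis of the first consists of $n$ pairs whose goods are distinct and form a basis. This is a matroid because it replaces each good by parallel copies.
- A basis of the second has one pair for each ordinary person, one pair for the special persons $\{1,2\}$ together, and one for $\{3,4\}$ together. This is a partition matroid.

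Let $p$ be the average of the indicator vectors of optimal assignments for $w_{12}$ and $w_{34}$. Both assignments are bases of the first matroid. Moreover, $p$ is nonnegative and has mass one on each class of the second. So $p$ lies in both base polytopes, and it is the mean of a random common basis.

A common basis is an outcome for the ordinary persons, one $a\in\{1,2\}$ and one $a'\in\{3,4\}$. Let $q_{aa'}$ be the probability of that choice. Each special person has mass $1/2$ in $p$. Hence $q_{13}=q_{24}$, $q_{14}=q_{23}$ and $q_{13}+q_{14}=1/2$. Computing the weight of $p$ in both ways gives
$$\tfrac12(w_{12}+w_{34})\le q_{13}(w_{13}+w_{24})+q_{14}(w_{14}+w_{23}),$$
which implies (2).

Now let $K(x,x')=w(x,0)+w(x',0)-w(x,x')-w(0,0)$. Inequality (2), applied to $(x,x',x'',0)$, says that
$$K(x,x')\ge\min\{K(x,x''),K(x',x'')\}.$$
Taking $x''=0$ shows that $K\ge0$. For each $s\ge0$ the relation $K(x,x')>s$ is symmetric and transitive, so it is an equivalence relation on the vectors that it involves. Consequently
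$$\sum_{a,a'}c_ac_{a'}\mathbf 1\{K(x_a,x_{a'})>s\}=\sum_{\text{classes }A}\Big(\sum_{a:\,x_a\in A}c_a\Big)^2\ge0 .$$
Integrating over $s\ge 0$ gives $\sum c_ac_{a'}K(x_a,x_{a'})\ge0$. Since $\sum c_a=0$, this sum equals $-\sum c_ac_{a'}w(x_a,x_{a'})$. ∎

The lemma compares two different players with two players of the same kind. An extremal argument extends the comparison to all $n$ players.

**Theorem 1 (Welfare covers the floors).** *Let $\mathcal I$ be a matroid. For all laws $F_1,\dots,F_n$ on $\mathbb R^k$ with finite mean,*
$$W(F_1,\dots,F_n)\ \ge\ \sum_{i=1}^n\varphi(F_i).$$

*Proof.* We have $|W(z)-W(z')|\le\sum_i\|z_i-z_i'\|_\infty$. By approximation in mean, it suffices to treat finitely supported laws. Apply Lemma 1 with coefficients given by $F_i-F_j$, and average over the other $n-2$ arguments. For any fixed laws in those positions,
$$2\,W(F_i,F_j,\dots)\ge W(F_i,F_i,\dots)+W(F_j,F_j,\dots). \tag{3}$$

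For $a\in[n]^n$ put
$$\psi(a)=W(F_{a_1},\dots,F_{a_n})-\sum_r\varphi(F_{a_r}).$$
Among the minimizers of $\psi$, choose one that maximizes the sum of the squared multiplicities of its labels.

Suppose that it contains two different labels $i$ and $j$. Form $a'$ by changing one $j$ to $i$, and $a''$ by changing one $i$ to $j$. By (3) and the symmetry of $W$, we have $2\psi(a)\ge\psi(a')+\psi(a'')$. So $a'$ and $a''$ are both minimizers. One of them has a larger sum of squared multiplicities, a contradiction.

The chosen minimizer is therefore constant, and $\psi$ vanishes on constant tuples. Thus $\psi(1,\dots,n)\ge0$. ∎

Without money, a bound on total welfare is not enough, because utility cannot be transferred. However, Theorem 1 holds for arbitrary real weights, and so it yields a statement about allocations.

Let $(S,\pi)$ be a probability space of signals. Call $x:S\to\mathbb R^k$ *symmetrically feasible* if some randomized rule for $n$ players with independent signals of law $\pi$ gives each player expected allocation $x(s)$, conditionally on her own signal $s$. For example, $y_G$ is symmetrically feasible for $G$.

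**Theorem 2 (Combining interim rules).** *Let $\mathcal I$ be a matroid, and let $x_i$ be symmetrically feasible for $(S_i,\pi_i)$, for $i=1,\dots,n$. There is a randomized rule for independent signals $s_i\sim\pi_i$ such that $\mathbb E[d_i\mid s_i]=x_i(s_i)$ almost surely, for every $i$. In particular, some rule gives every player $i$ expected utility exactly $\varphi(F_i)$.*

*Proof.* A rule is a measurable map from signal profiles to the simplex of lotteries over outcomes. The rules form a closed, bounded, convex subset of an $L^2$ space, and hence a weakly compact set. Their interim allocations form a continuous linear image $\mathcal Q\subset\bigoplus_iL^2(\pi_i;\mathbb R^k)$ of this set. So $\mathcal Q$ is closed and convex.

If $(x_i)_i\notin\mathcal Q$, separation gives square-integrable functions $\lambda_i$ with
$$\sum_i\mathbb E\langle\lambda_i(s_i),x_i(s_i)\rangle>\max_{\text{rules}}\ \mathbb E\sum_i\langle\lambda_i(s_i),d_i\rangle=W(P_1,\dots,P_n),$$
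where $P_i$ is the law of $\lambda_i(s_i)$.

The quantity $n\,\mathbb E\langle\lambda_i(s_i),x_i(s_i)\rangle$ is the expected welfare of a feasible rule for $n$ independent players with weight law $P_i$. It is therefore at most $n\varphi(P_i)$. The left side above is then at most $\sum_i\varphi(P_i)$, which contradicts Theorem 1.

For the last assertion take $x_i=y_{F_i}$. ∎

From here on we work in the setting of Definition 1. Incentives come from the fact that a lie cannot help against copies who tell the same lie.

**Lemma 2.** *Let $(\theta,v)$ be any pair of random vectors in $\mathbb R^k$ with finite means and marginal laws $F$ and $G$. Then*
$$\mathbb E\,y_G(v)=\mathbf 1/n,\qquad \mathbb E\langle\theta,y_G(v)\rangle\le\varphi(F),$$
*with equality if $v=\theta$. In particular $y_{\delta_0}(0)=\mathbf 1/n$ and $\mathbb E\langle\theta,\mathbf 1/n\rangle\le\varphi(F)$.*

*Proof.* Take $n$ independent copies $(\theta^r,v^r)$ of the pair and choose $d=\mathrm{opt}(v^1,\dots,v^n)$. By symmetry, each copy has expected allocation $\mathbb E\,y_G(v)$ and expected utility $\mathbb E\langle\theta,y_G(v)\rangle$. The allocations sum to $\mathbf 1$. The utilities sum to at most $W(\theta^1,\dots,\theta^n)$, with equality if $v=\theta$. ∎

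We can now recover the properties of FEDoR for arbitrary value vectors.

**Theorem 3 (Memoryless strategies).** *Mirror is well defined. If all players are memoryless, then the following hold in every round $t$.*

1. *Each player receives each good with probability exactly $1/n$.*
2. *A player's expected utility does not depend on the laws or strategies of the others.*
3. *Honesty maximizes her expected utility among memoryless strategies.*
4. *An honest player $i$ has expected utility at least $\varphi(F_i)-k/(2t)$.*

*In particular, an honest player has $\mathbb E\,U_i\ge T\varphi(F_i)-\frac k2(1+\ln T)$.*

*Proof.* Theorem 2 with $x_i=y_{G_i}$ solves (1).

Condition on all types and reports of player $i$ up to round $t$, and on the empirical laws $G_j$ of the others. The reports of each $j\neq i$ are i.i.d., so her latest report has conditional law $G_j$. These latest reports remain independent. By (1), the conditional expected allocation of $i$ is $y_{G_i}(v_{i,t})$, where $v_{i,t}$ is her report. This proves part 2.

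The pairs $(\theta_{i,s},v_{i,s})$ with $s\le t$ are exchangeable, and $G_i$ is a symmetric function of them. Apply Lemma 2 to their empirical joint law. The expected allocation of $i$ is $\mathbf 1/n$, and her expected utility is
$$\mathbb E\ \frac1t\sum_{s\le t}\langle\theta_{i,s},y_{G_i}(v_{i,s})\rangle\le\mathbb E\,\varphi(\hat F_{i,t+1}),$$
with equality under honesty. This proves parts 1 and 3.

For part 4, note that $n\,\mathbb E\varphi(\hat F_{i,t+1})=\mathbb E\,W(\theta_{i,s_1},\dots,\theta_{i,s_n})$, where the indices are independent and uniform in $[t]$. Replace every entry whose index repeats an earlier one by a fresh sample from $F_i$. Apply $\mathrm{opt}$ to the resulting i.i.d. profile, and use that outcome for the original profile. Given the indices, each unreplaced entry earns $\varphi(F_i)$ in expectation, and each other entry earns at least zero. The expected number of replacements is at most $n(n-1)/(2t)$. Hence
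$$\mathbb E\,\varphi(\hat F_{i,t+1})\ge\Big(1-\frac{n-1}{2t}\Big)\varphi(F_i).$$
Finally, $\varphi(F_i)\le k/n$. ∎

We turn to Guarded Mirror. Theorem 1 keeps the debts in the ledger small, and this makes Alloc accurate.

**Lemma 3.** *Fix $i$ and $v_i$, and let $v_j\sim G_j$ be independent for $j\ne i$. Then*
$$\big\|\mathbb E\,\mathrm{Alloc}_i(v;G)-y_{G_i}(v_i)\big\|_1\le n^2/m .$$

*Proof.* Fix the lists and run the ledger for $M$ steps. Condition on its state before a step, and let $P_j$ be the law of $\lambda_j(r_j)$. Identify each list with the uniform law on its entries. Lemma 2 and Theorem 1 give
$$\sum_j\mathbb E\langle\lambda_j(r_j),Y_j\rangle\le\sum_j\varphi(P_j)\le W(P_1,\dots,P_n)=\sum_j\mathbb E\langle\lambda_j(r_j),X_j\rangle .$$
Also $\sum_j\|Y_j-X_j\|_2^2\le2n$. So each step increases the expected sum of squares of all ledger entries by at most $2n$. After $M$ steps, therefore, $\|\mathbb E\,\lambda_i(s)\|_1\le\sqrt{2nkM}$ for every $s$.

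Let $a_i(s)$ be the expected output of Ledger for player $i$ when $s_i=s$ and the other positions are independent and uniform. It is the average over the $M$ steps of $\mathbb E[X_i\mid r_i=s]$. Summing the updates gives
$$\mathbb E\,\lambda_i(s)=\frac Mm\big(y_{L_i}(L_i(s))-a_i(s)\big).$$
It follows that $\|a_i(s)-y_{L_i}(L_i(s))\|_1\le m\sqrt{2nk/M}=1/m$.

In Alloc, each list $L_j$ with $j\ne i$ is i.i.d. and independent of $s_j$. Hence $\mathbb E\,\mathrm{Alloc}_i=\mathbb E\,a_i(s_i)$, which is within $1/m$ of $\mathbb E\,y_{L_i}(v_i)$.

The $n-1$ positions sampled in $y_{L_i}(v_i)$ differ from each other and from $s_i$, except with probability at most $n(n-1)/(2m)$. When they do, their entries are independent samples from $G_i$. Thus $\|\mathbb E\,y_{L_i}(v_i)-y_{G_i}(v_i)\|_1\le n(n-1)/m$. Adding the two errors proves the lemma. ∎

Note that $T\cdot n^2/m\le n^2b$ in both modes.

We make two reductions before analyzing the tests. First, we treat the types as already rounded to $\Theta$. This changes each of $U_i$ and $T\varphi(F_i)$ by at most $1$.

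Second, we study the *open process*, which never switches to the closing schedule. After round $\tau$, stationary players continue as before and all others report $0$. The open process agrees with the real one through round $\tau$. So a player's utilities in the two processes differ by at most $T-\tau$.

Opponents who have seen a player's history can adapt to it. Her empirical law must therefore be accurate for every function through which the mechanism might use it. We define two kinds of *test functions* $h:\Theta\to[0,1]$.

- *First kind.* Take a coordinate of $\mathbb E f(z,\mathrm{opt}(z))$ as a function of one $z_j$, with the other arguments fixed in $\Theta$.
- *Second kind.* Take a coordinate of $\mathbb E f\big((L_i(s_i))_i,\mathrm{Ledger}(L,s)\big)$ as a function of one entry $L_j(s_j)$, with all positions fixed and all other entries fixed in $\Theta$.

Write $Gh$ for the mean of $h$ under $G$. Suppose that $|Gh-Hh|\le\beta$ for all $h$ of the first kind. Replacing one argument at a time gives
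$$\|y_G(v)-y_H(v)\|_1\le nk\beta\quad(v\in\Theta),\qquad|\varphi(G)-\varphi(H)|\le n\beta. \tag{4}$$
Put $\beta_t=\sqrt{\Lambda/t}$, so that $\sum_{t\le T}\beta_t\le2b$.

**Lemma 4.** *For any strategies, the open process has an event $\mathcal E$ of probability at least $1-T^{-2}$ on which the following hold.*

*(a) For all $t\le T+1$, we have $|\hat F_{j,t}h-F_jh|\le\beta_t$ for every $j$, and $|\hat H_{j,t}h-H_jh|\le\beta_t$ for every stationary $j$. Here $h$ ranges over the first kind and, in the learning mode, also over the second kind.*

*(b) Consider the sequence $Z^0_t$. For each $j$, consider also $Z^j_t-Z^{j-1}_t$ multiplied by the indicator that $j$ is active in round $t$, and the same difference multiplied by the indicator that she is suspended. Every partial sum of each sequence is within $2b$, in each coordinate, of the sum of its conditional means given the past.*

*(c) All estimates of $\Delta_j(t)$ are accurate to within $1$.*

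*Proof.* Recall that $k<n\le T$ and $m\le T$. There are at most $T^3(2T)^{nk}$ functions of the first kind, and at most $T^{3+n}(2T)^{nmk}$ of the second. So in either mode (a) involves at most $e^{\Lambda/2}$ functions. Also $e^{-\Lambda/2}\le(2T)^{-8}$.

Part (a) is trivial for $t=1$. For $t\ge2$, Hoeffding's inequality bounds each failure probability by $2e^{-2(t-1)\Lambda/t}\le2e^{-\Lambda}$. The union has probability at most $4nTe^{-\Lambda/2}\le T^{-2}/4$.

In (b) the increments lie in $[-1,1]$. The Azuma–Hoeffding inequality bounds each failure probability by $2e^{-2b^2/T}\le 2e^{-2\Lambda}$. There are at most $3T^4$ choices of sequence, coordinate and time, so the union has probability at most $T^{-2}/4$.

Part (c) fails with probability at most $T^{-2}/4$ by construction. ∎

On $\mathcal E$, every active stationary player $j$ satisfies
$$|G_{j,t}h-H_jh|\le\beta_t\qquad\text{for all test functions of both kinds.} \tag{5}$$
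In the learning mode this is (a). In the declared mode it holds because $G_{j,t}=H_j$.

**Lemma 5.** *On $\mathcal E$, no stationary player is ever suspended, whatever the others do.*

*Proof.* Let $j$ be stationary and active through round $t$, and let $s\le t$. Condition on the past before round $s$.

The run that produces $Z^j_s$ uses a value of law $H_j$ for player $j$. The run that produces $Z_s^{j-1}$ uses a value of law $G_{j,s}$. In each run this value is independent of the positions and of all other list entries, and those have the same joint law in the two runs. So each coordinate of the conditional mean of $Z_s^j-Z_s^{j-1}$ is an average of numbers $H_jh-G_{j,s}h$, with $h$ of the second kind. By (5) and Lemma 4(b),
$$\|C_j(t)\|_\infty\le\sum_{s\le t}\beta_s+2b\le4b .$$

Next, compare both $G_{j,s}$ and $\hat H_{j,t+1}$ with $H_j$ using (4). This gives
$$\Delta_j(t)\le nk\sum_{s\le t}(\beta_s+\beta_{t+1})\le4nkb .$$
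The estimate is at most $4nkb+1\le5nkb$. So $j$ passes both tests, and the lemma follows by induction. ∎

The next lemma makes no assumption about any player.

**Lemma 6.** *On $\mathcal E$, for every player $i$ and every $t\le T$, the open process satisfies*
$$\Big\|\sum_{s\le t}d_{i,s}-\frac tn\mathbf 1\Big\|_\infty\le5n^2b,\qquad\Big|\sum_{s\le t}\big(\langle v_{i,s},d_{i,s}\rangle-\varphi(G_{i,s})\big)\Big|\le5n^2b .$$

*Proof.* Up to and including her last active round, player $j$ has $\|C_j\|_\infty\le4b+1$. Afterwards $z^j=z^{j-1}$, so her increments have conditional mean zero. By Lemma 4(b) they add at most $2b$. Thus $\|C_j(t)\|_\infty\le7b$ for all $t$.

By Lemmas 2 and 3, the conditional mean of the $i$th block of $Z_s^0$ is within $n^2/m$ of $(\mathbf 1/n,\varphi(G_{i,s}))$ in each coordinate. Now use the identity
$$\sum_{s\le t}Z_s^n=\sum_{s\le t}Z^0_s+\sum_{j=1}^nC_j(t).$$
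The total error is at most $n^2b+2b+7nb$, which is at most $5n^2b$ for $n\ge2$. ∎

We can now prove the properties of Guarded Mirror. They hold in both modes, for $T$ divisible by $n$.

**Theorem 4 (Fairness).** *Under any strategies, every player receives every good exactly $T/n$ times. Moreover, $T-\tau\le5n^3kb$ on $\mathcal E$.*

*Proof.* Counts increase by at most one per round, so no quota is exceeded at time $\tau$. Form the nonnegative integer matrix of remaining quotas. Each player's row and each good's column sums to $T-\tau$. The column for empty-handed rounds sums to $(n-k)(T-\tau)$. Split it into $n-k$ nonnegative integer columns, each of sum $T-\tau$.

The result is a regular bipartite multigraph. By König's theorem it decomposes into $T-\tau$ perfect matchings, and these form the closing schedule.

Now apply Lemma 6 at time $\tau$. If the quota reached is that of a good, then $(T-\tau)/n\le5n^2b$. Otherwise $(n-k)(T-\tau)/n\le5kn^2b$. Either inequality gives the claimed bound. ∎

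**Theorem 5 (Utility of an honest player).** *Let player $i$ be honest, and let the others use arbitrary adaptive and colluding strategies. Then $|U_i-T\varphi(F_i)|\le R$ with probability at least $1-T^{-2}$. Also $|\mathbb E\,U_i-T\varphi(F_i)|\le R$.*

*Proof.* On $\mathcal E$ she is never suspended, by Lemma 5, so $v_{i,t}=\theta_{i,t}$. By (4) and (5), $\sum_t|\varphi(G_{i,t})-\varphi(F_i)|\le2nb$. Add the errors from Lemma 6, the closing schedule and the rounding. On $\mathcal E$ this gives
$$|U_i-T\varphi(F_i)|\le2nb+5n^2b+5n^3kb+2\le9n^3kb .$$
The complement of $\mathcal E$ contributes at most $1/T$ to the expected error. ∎

**Theorem 6 (Truthfulness).** *Suppose that all players other than $i$ are stationary; they need not be honest. Then every adaptive strategy of $i$ satisfies $\mathbb E\,U_i\le T\varphi(F_i)+R$. Hence no strategy gains more than $2R$ over honesty.*

*Proof.* We work in the open process and omit the index $i$ from $\theta,v,G,\hat H,\hat F$ and $F$. Put $B_t=\langle\theta_t,y_{G_t}(v_t)\rangle\in[0,1]$.

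Let $A_t$ be the event that all the other players are active in round $t$ and satisfy (5) at time $t$. This event is determined by the past, and it contains $\mathcal E$.

On $A_t$, condition on the past and on the current type and report of $i$. The other reports are independent with laws $H_j$. By (5), replacing these laws one at a time by $G_{j,t}$ changes the expected allocation of $i$ by at most $nk\beta_t$ in $\ell_1$ norm. By Lemma 3, her conditional expected utility is then at most $B_t+n^2/m+nk\beta_t$. Summing over the rounds bounds her expected utility in the open process by
$$\mathbb E\sum_tB_t+n^2b+2nkb+1/T. \tag{6}$$

Let $\kappa\le T$ be her last active round. If $\kappa>1$, she passed the tests after round $\kappa-1$, so $\Delta_i(\kappa-1)\le6nkb$ on $\mathcal E$. On that event,
$$\begin{aligned}
\sum_{t<\kappa}B_t&\le\sum_{t<\kappa}\langle\theta_t,y_{\hat H_\kappa}(v_t)\rangle+6nkb\\
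&\le(\kappa-1)\,\varphi(\hat F_\kappa)+6nkb\\
&\le(\kappa-1)\,\varphi(F)+nb+6nkb .
\end{aligned}$$
The second line is Lemma 2, applied to the empirical joint law of the pairs $(\theta_t,v_t)$ with $t<\kappa$. It holds on every sample path, however the reports were chosen. The third line uses Lemma 4(a), inequality (4) and $(\kappa-1)\beta_\kappa\le b$. The final bound is trivial if $\kappa=1$.

Round $\kappa$ contributes at most $1$. For $t>\kappa$ we have $B_t=\langle\theta_t,\mathbf 1/n\rangle$, and the event $\{t>\kappa\}$ is determined by the past. Lemma 2 therefore gives $\mathbb E\sum_{t>\kappa}B_t\le\varphi(F)\,\mathbb E[T-\kappa]$. Together,
$$\mathbb E\sum_tB_t\le T\varphi(F)+nb+6nkb+1+1/T .$$

Insert this in (6). Add $5n^3kb+1/T$ for the closing schedule and $2$ for the rounding. The total error is at most
$$5n^3kb+n^2b+8nkb+nb+3+3/T\le R .$$
The last assertion follows from Theorem 5. ∎

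**Theorem 7 (Social efficiency).** *In every $\eta$-Nash equilibrium of Guarded Mirror, each player has $\mathbb E\,U_i\ge T\varphi(F_i)-R-\eta$. Under honest play this holds with $\eta=0$. In both cases:*

1. *If all the laws coincide, expected welfare is within $n(R+\eta)$ of the optimum of a fully informed planner.*
2. *For arbitrary laws, let $V_i$ be the largest expected utility that a fully informed planner can give player $i$ while assigning her each good $T/n$ times in expectation. Then*
$$\mathbb E\,U_i\ge\big(1-(1-1/n)^n\big)V_i-R-\eta .$$

*Proof.* A player can always switch to honesty, so the first assertion follows from Theorem 5. Part 1 holds because the optimum is $nT\varphi(F)$.

For part 2, let $(\theta,a)$ be the type and allocation of $i$ in a uniformly random round of the planner's solution. Then $\theta\sim F_i$, $\mathbb E\,a=\mathbf 1/n$ and $\mathbb E\langle\theta,a\rangle=V_i/T$. Take $n$ independent copies of this pair, and let each copy request the good indicated by its $a$, if any. Give each requested good to a uniformly chosen requester, and give the remaining goods to empty-handed copies.

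Conditionally on her own pair, a requester succeeds with probability
$$\mathbb E\,\frac1{1+\mathrm{Bin}(n-1,1/n)}=1-(1-1/n)^n .$$
So $\varphi(F_i)\ge\big(1-(1-1/n)^n\big)V_i/T$. ∎

## Negative Results

FEDoR transforms each type into a signal with a fixed law and then applies a fixed rule. No mechanism of this form attains the floors for general values.

**Theorem 8 (No multivariate PIT).** *Let $2\le k<n$. Fix a probability space $(S,\mu)$ and a randomized rule $g$ on $S^n$. There is a law $F$ with the following property. No randomized map that sends $\theta\sim F$ to a signal of law $\mu$, applied independently to $n$ players with law $F$ and followed by $g$, gives each of them $\varphi(F)$.*

*Proof.* Let $u$ be uniform on $[0,1]$. Consider the laws of $(0,u,0,\dots,0)$ and of $(u,u/2,0,\dots,0)$, and suppose that both admit such a map. In both cases the outcome must be optimal almost surely. So good 2 goes to the player with the largest $u$ in the first case, and to the player with the second largest $u$ in the second.

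Let $p(s)$ be the probability that $g$ gives good 2 to player 1 when her signal is $s$ and the other signals are independent with law $\mu$. Condition on her pair $(u_1,s_1)$. In the first case we obtain $p(s_1)=u_1^{n-1}$ almost surely, so $\mu(p>1/2)>0$. In the second case we obtain $p(s_1)=(n-1)u_1^{n-2}(1-u_1)$. This is at most $1/2$ because $n\ge3$, so $\mu(p>1/2)=0$. The two conclusions contradict each other. ∎

Neither the matroid assumption nor unit demand can be dropped from Theorems 1 and 2.

**Theorem 9 (Limits of feasibility).**

*(a) Let $\mathcal I$ be a downward-closed family of sets of at most $n$ goods. The fair floors are jointly attainable for all independent laws on $[0,1]^k$ if and only if $\mathcal I$ is a matroid.*

*(b) With two additive players who receive two of four goods each, the floors need not be jointly attainable.*

*Proof.* (a) Sufficiency is Theorem 2. If $\mathcal I$ is not a matroid, there are $I,J\in\mathcal I$ with $|I|<|J|$ such that $I\cup\{e\}\notin\mathcal I$ for all $e\in J\setminus I$. Give player 1 the deterministic type $\mathbf 1_J$, and give all the others $\mathbf 1_I$. Their floors sum to $(|J|+(n-1)|I|)/n>|I|$.

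In any outcome, the goods that are valued by their recipients form a member of $\mathcal I$ contained in $I\cup\{e\}$ for some $e\in J$. Hence welfare is at most $|I|$.

(b) We scale the values by two. Let $F_1$ be uniform on $(1,1,0,0)$ and $(0,0,1,1)$. Let $F_2$ be uniform on
$$(2,0,1,1),\quad(0,2,1,1),\quad(1,1,2,0),\quad(1,1,0,2).$$
The optimal welfare for types $x,x'$ is the sum of the entries of $x'$ plus the two largest entries of $x-x'$.

Two types from $F_1$ give welfare $2$ if they are equal and $4$ otherwise, so the first floor is $3/2$. Two types from $F_2$ give $4$ if they are equal and $6$ otherwise, so the second floor is $11/4$. One type from each law always gives $4$, which is less than $3/2+11/4$. ∎

## Discussion

In FEDoR, quantiles make it evident that all players can face their own copies at once. Theorem 2 shows that this is possible for any independent unit-demand players under a matroid constraint, although by Theorem 8 no fixed rule on normalized signals achieves it.

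Theorem 2 also applies when payments are allowed. Let $\mathrm{Rev}$ be the supremum revenue of a Bayesian incentive compatible, interim individually rational auction for independent unit-demand bidders with bounded values. Then
$$\mathrm{Rev}(F_1,\dots,F_n)\ge\frac1n\sum_i\mathrm{Rev}(F_i,\dots,F_i).$$
To see this, allow unsold goods by adding $n$ worthless ones and using the uniform matroid of rank $n$. Symmetrize an auction for each $F_i$, combine the interim allocations by Theorem 2, and keep the interim payments.

Some limitations remain. Independence across players cannot simply be removed: with one good and a common uniform value, welfare is $1/2$ while the floors sum to $n/(n+1)$. For different distributions, the floor is the best guarantee that depends only on a player's own law, but the resulting allocation need not be Pareto efficient. Our lower bound on an honest player's utility holds against all opponents, while our bound on the gain from lying assumes stationary opponents. Finally, we do not claim that the error terms are optimal. In particular, we do not know whether the learning mode can reach $\tilde O(\sqrt T)$ in polynomial time.

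## Algorithms

**Algorithm 1.** Guarded Mirror.

```
mark every player active
(declared mode only) collect one law from each player
repeat until some quota is reached:
    collect the reports and round them to the grid
    set the values v and reference laws G (zero for suspended players)
    for j = 0, ..., n:
        run Alloc with the values of players 1..j and samples for the rest
    implement the outcome of run n
    update C_j for every player; estimate Delta_j for every active player
    suspend each active j with ||C_j|| > 4b or estimated Delta_j > 5nkb
play the closing schedule in the remaining rounds
```
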